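\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}
\title{Sharp eigenvalue and iteration estimates for block triangular preconditioning of elliptic boundary optimal control on polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang's block triangular preconditioner for Neumann boundary control of the Poisson equation with mixed boundary conditions is studied on plane polygons. The meshes are quasi-uniform and the discrete controls are the traces of the discrete states. The eigenvalues different from $1$ were known to lie in $[1+ch^3/\beta,\,1+C/(\beta h)]$, where $h$ is the mesh size and $\beta$ the regularization parameter. It is proved that the $j$-th largest of them equals
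$$1+\frac{|\Gamma|^3}{2\pi^3\beta j^3}\Big(1+O\big(j^{-1}+(jh)^2\big)\Big)$$
uniformly in $j$, $h$ and $\beta$, where $|\Gamma|$ is the length of the control boundary. The term $j^{-1}$ cannot be improved in general. With exact block solves, a natural starting vector and a fixed small tolerance, GMRES needs $O(1+\beta^{-1/5})$ steps independently of $h$. This order is attained in the worst case when $h^3\le\beta$. For a square controlled on one side, with residuals measured in $L_2$, the leading constant is determined as $\beta\to0$ and $h^3/\beta\to0$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Optimal control problems with PDE constraints lead to large saddle point systems, for which the cost of a Krylov method may depend on both the mesh size and the regularization parameter. In \cite{BSa}, Battermann and Sachs built block preconditioners from solves with the state and adjoint equations. Rees, Dollar and Wathen \cite{RDW} and Pearson, Stoll and Wathen \cite{PSW} proposed Schur complement approximations that cover Neumann boundary control. Nielsen and Mardal \cite{NM} studied how MINRES iteration numbers grow as the regularization parameter decreases. Mesh-independent superlinear convergence has been derived from compactness (see, e.g., Herzog and Sachs \cite{HS}, Axelsson and Kar\'atson \cite{AK}).

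The problem treated here is
\begin{equation}\label{ocp}
\min_{y,u}\ \frac12\|y-y_d\|^2_{L_2(\Omega)}+\frac\beta2\|u\|^2_{L_2(\Gamma)}
\end{equation}
under the constraints
\begin{equation}\label{state}
-\Delta y=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma^c,\qquad \partial_ny=u\ \text{ on }\Gamma .
\end{equation}
Here $\beta>0$, and the boundary of the polygon $\Omega\subset\mathbb R^2$ is divided into a control part $\Gamma$ and a Dirichlet part $\Gamma^c$, each a nonempty finite union of segments.

For this problem, Wang \cite{W} permuted the optimality system and proposed a block triangular preconditioner. By \cite[Proposition 3.1]{W}, the eigenvalues of the preconditioned matrix other than $1$ belong to
\begin{equation}\label{old}
[\,1+c\beta^{-1}h^3,\ 1+C\beta^{-1}h^{-1}\,].
\end{equation}
Wang, Zhang and Chen \cite{WZC} obtained the same interval in the pure Neumann case. This interval grows under mesh refinement, although the GMRES iteration numbers reported in \cite{W} are stable. The factor $h^{-1}$ is easily removed with the trace inequality, but the resulting interval only gives $O(\beta^{-1/2})$ steps, a much faster growth than the reported one.

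In this paper every eigenvalue is located. We use quasi-uniform meshes and take the traces of the discrete states as controls. For the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ different from $1$, Proposition \ref{p1} gives
$$
\frac{c}{\beta j^3}\le\mu_j-1\le\frac{C}{\beta j^3},\qquad
\mu_j-1=\frac{|\Gamma|^3}{2\pi^3\beta j^3}\Big(1+O\big(j^{-1}+(jh)^2\big)\Big).
$$
Reentrant corners and changes of boundary condition within a side are allowed. The remainder is small enough to control the gaps in the spectrum, so GMRES can be bounded from below as well as from above. With exact block solves, and the uncontrolled state as starting vector, the worst-case number of steps for a small tolerance $\varepsilon$ has the exact order $\beta^{-1/5}|\log\varepsilon|^{2/5}$ when $h^3|\log\varepsilon|^2\le\beta\le|\log\varepsilon|^{-3}$ (Proposition \ref{p2}). For residuals measured in $L_2$ and sufficiently fine meshes, Proposition \ref{p3} gives an explicit asymptotic upper constant as $\beta\to0$. It is attained on the first test geometry of \cite{W}.

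Section 2 describes the discrete problem and the earlier results that are related to ours or used in the proofs. Section 3 recalls the preconditioner and analyzes its spectrum and the convergence of GMRES. Section 4 compares the estimates with published iteration numbers, and Section 5 concludes.

\section{Background}

Let $\Omega$ be the interior of a simple closed polygon. We divide $\partial\Omega$ into finitely many segments, called edges, each belonging to $\Gamma$ or to $\Gamma^c$. Adjacent edges may be collinear. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L_2$ inner product and norm, with a subscript when the domain needs to be indicated. Put $V=\{z\in H^1(\Omega):z|_{\Gamma^c}=0\}$.

\subsection{Discretization}

Let $V^h\subset V$ be the space of continuous Lagrange elements of a fixed degree on a shape-regular, quasi-uniform triangulation of size $h$, whose vertices include the ends of the edges. The control space is $W^h=V^h|_\Gamma$, as in the spectral analysis of \cite{W}. Write $n=\dim V^h$ and $m_B=\dim W^h$, and assume $n>m_B\ge1$.

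Throughout, $c$ and $C$ denote positive constants depending only on $\Omega$, $\Gamma$, the degree and the mesh regularity. They may change from line to line. In particular, $c/h\le m_B\le C/h$.

For the nodal bases $\{\phi_i\}$ of $V^h$ and $\{\psi_i\}$ of $W^h$, let
\begin{gather*}
M_{ij}=(\phi_i,\phi_j),\qquad K_{ij}=(\nabla\phi_i,\nabla\phi_j),\\
[M_\Gamma]_{ij}=(\psi_i,\psi_j)_\Gamma,\qquad [N_\Gamma]_{ij}=(\phi_i,\psi_j)_\Gamma,
\end{gather*}
and let $\mathbf b_i=(y_d,\phi_i)$, $\mathbf f_i=(f,\phi_i)$. In the row order of \cite{W}, the discrete optimality conditions of (\ref{ocp})--(\ref{state}) are
\begin{equation}\label{sys}
\mathcal A\begin{pmatrix}\mathbf y\\ \mathbf u\\ \mathbf p\end{pmatrix}
=\begin{pmatrix}\mathbf f\\ \mathbf 0\\ \mathbf b\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}K&-N_\Gamma&0\\0&\beta M_\Gamma&-N_\Gamma^\top\\M&0&K\end{pmatrix}.
\end{equation}

\subsection{Previous work}

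The eigenvalue problem below is a discrete, mixed version of the biharmonic Steklov problem of Kuttler and Sigillito \cite{KS}. For smooth domains, Liu \cite{L1,L2} proved its Weyl law with a sharp remainder, and our leading constant is the one of that smooth theory. See \cite{Loc} for recent work on higher order Steklov problems with finitely smooth data. For the second order Steklov problem, precise asymptotics on polygons are given in \cite{LPPS,GMW}. What is needed here is a bounded remainder in the eigenvalue count of the fourth order problem, with corners and mixed conditions, in a form that survives discretization. Section 3.2 provides this.

Treating large eigenvalues separately in a Krylov estimate is classical \cite{AL}. Beckermann and Kuijlaars \cite{BK}, building on Rakhmanov's constrained equilibrium problem \cite{R}, bounded the asymptotic convergence factor by an integral of Green functions. Beckermann and Helart \cite{BH} proved such a bound for a single matrix, for a class of spectra and up to a large universal factor. The function $\Psi_\alpha$ in Section 3.3 is this integral for the present spectrum, and the choice of nodes in Section 3.4 follows the same theory. The prefactor matters at a fixed tolerance, so the required inequality is proved directly. That proof combines the representation of Chebyshev polynomials by conformal maps (see \cite{SY}) with the Keldysh--Sedov device for mixed boundary problems.

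Besides standard finite element estimates \cite{BS}, we use the following results.

\medskip\noindent
(F1) \cite[Chapter 2]{G}. Let $\mathcal D=\{p\in H^2(\Omega)\cap V:\partial_np=0\text{ on }\Gamma\}$. Then $\|p\|_{H^2}\le C\|\Delta p\|$ on $\mathcal D$, and $X=\Delta\mathcal D$ is a closed subspace of finite codimension in $L_2(\Omega)$.

\medskip\noindent
(F2) \cite{GG}. For a self-adjoint matrix $Z$, the largest relative residual of $k$ minimal residual steps, taken over all initial residuals, equals the minimum of $\|P(Z)\|$ over polynomials with $\deg P\le k$ and $P(0)=1$.

\medskip\noindent
(F3) \cite[Theorems 6.2.4 and 11.1.2]{Bo}. If $\Phi$ is entire of exponential type at most $\varrho$ and $|\Phi|\le A$ on $\mathbb R$, then $|\Phi'|\le\varrho A$ on $\mathbb R$, and $|\Phi(\mathrm iy)|\le Ae^{\varrho|y|}$ for real $y$.

\section{Preconditioning}

We first express the preconditioned spectrum through the singular values of a trace operator. These are estimated next, and the estimates are then applied to GMRES.

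\subsection{Block triangular preconditioner}

The preconditioner of \cite{W} is
\begin{equation}\label{PT}
\mathcal P_T=\begin{pmatrix}K&-N_\Gamma&0\\0&\beta M_\Gamma&-N_\Gamma^\top\\0&0&K\end{pmatrix}.
\end{equation}
Back substitution gives
\begin{equation}\label{block}
\mathcal A\mathcal P_T^{-1}=\begin{pmatrix}I_{n+m_B}&0\\ *&I_n+\beta^{-1}H\end{pmatrix},\qquad
H=MK^{-1}N_\Gamma M_\Gamma^{-1}N_\Gamma^\top K^{-1}.
\end{equation}
The matrix $H$ is self-adjoint in the inner product defined by $M^{-1}$.

For $g\in L_2(\Omega)$, let $Gg\in V$ solve $(\nabla Gg,\nabla z)=(g,z)$ for all $z\in V$, and let $G_hg\in V^h$ be its Galerkin approximation. Define $B,B_h:L_2(\Omega)\to L_2(\Gamma)$ by
$$Bg=(Gg)|_\Gamma,\qquad B_hg=(G_hg)|_\Gamma .$$
The operator $B_h$ vanishes on $(V^h)^\perp$ and has range $W^h$. Denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$, so that $\sigma_j>0$ exactly for $j\le m_B$.

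Since $W^h=V^h|_\Gamma$, the entries of $N_\Gamma M_\Gamma^{-1}N_\Gamma^\top$ are $(\phi_i,\phi_j)_\Gamma$. If $g\in V^h$ has coefficient vector $\mathbf g$ and $\mathbf r=M\mathbf g$, it follows that
$$\mathbf r^\top M^{-1}H\mathbf r=\|B_hg\|^2,\qquad \mathbf r^\top M^{-1}\mathbf r=\|g\|^2 .$$
Hence $H$ has the eigenvalues $\sigma_1^2,\dots,\sigma_n^2$. Therefore $1$ is an eigenvalue of $\mathcal P_T^{-1}\mathcal A$ of algebraic multiplicity $2n$, and the others are
\begin{equation}\label{mu}
\mu_j=1+\sigma_j^2/\beta,\qquad 1\le j\le m_B .
\end{equation}

The extreme singular values satisfy
\begin{equation}\label{ends}
\sigma_1\le C,\qquad \sigma_{m_B}\ge ch^{3/2}.
\end{equation}
The first bound follows from $\|G_hg\|_{H^1}\le C\|g\|$ and the trace inequality. For the second, let $p\in V^h$ vanish at all nodes outside $\Gamma$, and take $g\in V^h$ with $G_hg=p$. The inverse inequality and scaling give $\|g\|\le Ch^{-2}\|p\|_\Omega\le Ch^{-3/2}\|p\|_\Gamma$, and these $g$ form a space of dimension $m_B$.

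\subsection{Analysis of the preconditioner}

For an edge $J\subset\Gamma$ of length $L$, take Cartesian coordinates $(s,t)$ with $J=[0,L]\times\{0\}$ and $t$ pointing into $\Omega$. Put $d(s)=\min\{s,L-s\}$. Fix $\delta\in(0,1)$ so small that the upper halves of the rhombi
$$R_J=\{(s,t):0<s<L,\ |t|<\delta d(s)\}$$
are disjoint subsets of $\Omega$. Let $\chi$ be smooth, with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Set $\chi_J=\chi\big(2Lt/(\delta s(L-s))\big)$ on the upper half of $R_J$, and $\chi_J=0$ elsewhere. Then
\begin{equation}\label{cut}
\chi_J=1\ \text{ if }t\le\tfrac{\delta d}8,\qquad \chi_J=0\ \text{ if }t\ge\tfrac{\delta d}2,\qquad |D^i\chi_J|\le Cd^{-i}\quad(i\le2).
\end{equation}
Let $\mathcal U$ be the space of functions on $\Gamma$ that belong to $H_0^1(J)$ on each edge $J$.

Step 1 below bounds $B-B_h$. Steps 2 and 3 construct subspaces for the min-max principle, which is applied in Step 4.

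\medskip\noindent\emph{Step 1: the discretization error.}
Corner singularities are removed by a bounded number of linear conditions. Let
$$X_h=\{g\in X:(G-G_h)g\in X\}.$$
Its codimension in $L_2(\Omega)$ is at most twice that of $X$. Take $g\in X_h$ and put $e_h=(G-G_h)g$. By (F1), $\|e_h\|_{H^1}\le Ch\|g\|$. Since also $e_h\in X$, Galerkin orthogonality gives
$$\|e_h\|^2=(\nabla(G-G_h)e_h,\nabla e_h)\le Ch^2\|e_h\|\,\|g\| .$$
The trace inequality $\|e_h\|_\Gamma^2\le C\|e_h\|\,\|e_h\|_{H^1}$ now yields
\begin{equation}\label{fe1}
\|(B-B_h)g\|\le Ch^{3/2}\|g\|,\qquad g\in X_h .
\end{equation}

A better bound holds against $u\in\mathcal U$. On an edge $J$, write $u=\sum_ic_i\sin\eta_is$ with $\eta_i=i\pi/L$, and set
$$z_J=-\sum_ic_i\,te^{-\eta_it}\sin\eta_is\qquad\text{on }(0,L)\times(0,\infty).$$
Then $\|D^2z_J\|^2\le C\sum_i\eta_ic_i^2\le C\|u\|_J\|u'\|_J$. As $z_J$ vanishes on the three sides of the half-strip, Hardy's inequality in $s$ and in $t$ gives
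$$\|t^{-1}\partial_sz_J\|+\|d^{-1}\partial_tz_J\|+\|(td)^{-1}z_J\|\le C\|\partial_s\partial_tz_J\| .$$
By (\ref{cut}), the function $z=\sum_J\chi_Jz_J$ therefore lies in $H^2(\Omega)\cap H_0^1(\Omega)$, with $\|D^2z\|^2\le C\|u\|\,\|u'\|$ and $\partial_nz=u$ on $\Gamma$. If $I_hz$ is its nodal interpolant, Green's formula and Galerkin orthogonality give
$$(e_h,u)_\Gamma=(\nabla e_h,\nabla(z-I_hz))+(e_h,\Delta z).$$
Consequently,
\begin{equation}\label{fe2}
|((B-B_h)g,u)|\le Ch^2\|u\|^{1/2}\|u'\|^{1/2}\|g\|,\qquad g\in X_h,\ u\in\mathcal U .
\end{equation}

\medskip\noindent\emph{Step 2: a subspace for the upper bound.}
For $u\in L_2(\Gamma)$, put
$$\|u\|_*=\sup_{0\ne p\in\mathcal D}\frac{(u,p)_\Gamma}{\|\Delta p\|}=\sup_{0\ne g\in X}\frac{(u,Bg)}{\|g\|}.$$
Given $\xi>0$, we construct a subspace $U_\xi\subset L_2(\Gamma)$ of codimension at most $|\Gamma|\xi/\pi+C$ in which every $u$ splits as $u=u_0+u_1$, with $u_0\in\mathcal U$ and
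\begin{equation}\label{U}
\|u\|_*^2\le\frac1{2\xi^3}\Big(\|u\|^2-\frac12\|u_1\|^2\Big),\qquad
\|u_0\|\,\|u_0'\|\le C\xi\|u\|^2 .
\end{equation}

First require $u$ to be orthogonal to the quadratic polynomials on each edge. Then $u|_J=w_J'''$ with $w_J\in H_0^3(0,L)$. We extend $w_J$ by zero and denote the unitary Fourier transform by a hat.

By (F1), $\mathcal D$ is a Hilbert space with inner product $(\Delta p,\Delta q)$. Let $\mathcal D_J$ consist of the functions in $H_0^2(R_J)$ that are even in $t$, restricted to $t>0$ and extended by zero to $\Omega$. These are mutually orthogonal closed subspaces of $\mathcal D$, and the elements of $\mathcal D_J$ vanish on all edges other than $J$. Decompose $p\in\mathcal D$ as $p=\sum_Jp_J+q$, with $p_J\in\mathcal D_J$ and $q$ orthogonal to all $\mathcal D_J$.

Let $\tilde p\in H^2(\mathbb R^2)$ be the even extension of $p_J$. Since $\int_{\mathbb R}(\eta^2+\tau^2)^{-2}d\tau=\pi/(2|\eta|^3)$, the Cauchy--Schwarz inequality gives
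$$\big|\widehat{\tilde p(\cdot,0)}(\eta)\big|^2\le\frac1{4|\eta|^3}\int_{\mathbb R}(\eta^2+\tau^2)^2\big|\widehat{\tilde p}(\eta,\tau)\big|^2d\tau .$$
Together with $\|\Delta\tilde p\|^2=2\|\Delta p_J\|^2$, this implies
\begin{equation}\label{half}
|(u,p_J)_\Gamma|^2\le\frac12\|\Delta p_J\|^2\int_{\mathbb R}|\eta|^3|\hat w_J|^2d\eta .
\end{equation}

The even extension of $q$ to $R_J$ is in $H^2(R_J)$, because $\partial_tq=0$ on $J$. It is biharmonic: the weak equation holds for even test functions by orthogonality and for odd ones by symmetry. Let $D_s\subset R_J$ be the disc with centre $(s,0)$ and radius $\delta d(s)/4$. The interior gradient estimate for the biharmonic function $\partial_s^2q$ reads
$$|\partial_s^3q(s,0)|^2\le Cd(s)^{-4}\|\partial_s^2q\|_{D_s}^2 .$$
A point $(s',t)$ lies in $D_s$ only if $|s-s'|\le Cd(s')$ and $d(s)$ is comparable to $d(s')$. Fubini's theorem and (F1) thus give $\int_Jd^3|\partial_s^3q|^2ds\le C\|\Delta q\|^2$. Three integrations by parts show that
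$$|(u,q)_J|\le C\|d^{-3/2}w_J\|\,\|\Delta q\|,$$
first for $w_J\in C_c^\infty(0,L)$ and then by density. Combining this with (\ref{half}) and $\|\Delta p\|^2=\sum_J\|\Delta p_J\|^2+\|\Delta q\|^2$, we obtain
\begin{equation}\label{star}
\|u\|_*^2\le\sum_J\Big(\frac12\int_{\mathbb R}|\eta|^3|\hat w_J|^2d\eta+C\int_Jd^{-3}w_J^2\,ds\Big).
\end{equation}

On each edge write $w_J(s)=v(\xi s)$, where $v\in H_0^3(0,\ell)$ and $\ell=\xi L$. Put $\rho(s)=\min\{s,\ell-s\}$. Then (\ref{star}) becomes
\begin{equation}\label{scaled}
\frac{\|u\|^2}{2\xi^3}-\|u\|_*^2\ge\frac{\xi^2}4\sum_J\Big[\int_{\mathbb R}2(\eta^6-|\eta|^3)|\hat v|^2d\eta-C_1\int_0^\ell\rho^{-3}v^2ds\Big],
\end{equation}
with $C_1>0$ independent of $\xi$. The nonlocal term is bounded below by a differential form, because
$$2(\eta^6-|\eta|^3)\ge\eta^6-1=3(\eta^2-1)+(\eta^2+2)(\eta^2-1)^2 .$$
With $\psi=v''+v$, the first integral in (\ref{scaled}) is thus at least
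$$3(\|v'\|^2-\|v\|^2)+2\|\psi\|^2+\|\psi'\|^2 .$$
The formula
\begin{equation}\label{duh}
v(s)=\int_0^s\sin(s-\tau)\psi(\tau)\,d\tau
\end{equation}
and its analogue at $\ell$ give $v^2\le\rho^3\|\psi\|^2/3$. Hence $C_1\int_{\rho<3/C_1}\rho^{-3}v^2\le2\|\psi\|^2$. Let $Q=\frac13C_1\rho^{-3}$ where $\rho\ge3/C_1$, and $Q=0$ elsewhere, so that $\int_0^\ell Q\le C$. The bracket in (\ref{scaled}) is at least
\begin{equation}\label{sturm}
\|\psi'\|^2+3\int_0^\ell\big(v'^2-(1+Q)v^2\big)ds .
\end{equation}

The Pr\"ufer angle of the equation $-v''=(1+Q)v$ satisfies $\theta'=1+Q\sin^2\theta$. By Sturm's oscillation theorem, the Dirichlet operator $-\partial_s^2-1-Q$ has at most $(\ell+\int Q)/\pi\le\xi L/\pi+C$ negative eigenvalues. We complete the definition of $U_\xi$ by requiring, on each edge, that $v$ be orthogonal to the corresponding eigenfunctions. The codimension is as claimed, and the integral in (\ref{sturm}) is nonnegative.

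Set $u_0=-\xi^2w_J'$ and $u_1=w_J'''+\xi^2w_J'$ on $J$. Since $\|u_1\|_J^2=\xi^5\|\psi'\|^2$, the first inequality in (\ref{U}) follows. It implies $\|u_1\|\le\sqrt2\|u\|$, and so $\|u_0\|\le3\|u\|$. Finally, $u_0''=-\xi^2u$ on each edge, whence $\|u_0'\|^2=\xi^2(u_0,u)\le3\xi^2\|u\|^2$. This proves (\ref{U}).

\medskip\noindent\emph{Step 3: a subspace for the lower bound.}
Given $\xi>0$, we construct a subspace $Y_\xi\subset X$ of dimension at least $|\Gamma|\xi/\pi-C$ such that, for $g\in Y_\xi$,
\begin{equation}\label{Y}
Bg\in\mathcal U,\qquad \|(Bg)'\|\le\xi\|Bg\|,\qquad \|g\|^2\le2\xi^3\|Bg\|^2 .
\end{equation}
We take $g=-\Delta p$ with $p\in\bigoplus_J\mathcal D_J$, so the edges can be treated separately. Dilate by $\xi$ and translate, so that $J$ becomes $[-1,\ell+1]$, where now $\ell=\xi L-2$. Edges with $\ell\le\pi$ are omitted. In the new coordinates, the last inequality in (\ref{Y}) reads $\|\Delta p\|^2\le2\|p\|_J^2$.

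Let $m\ge1$ be an integer to be fixed below. On $[0,\ell]$ consider the sums
$$v(s)=\sqrt{2/\ell}\sum_{0<\eta_i<1}c_i\sin\eta_is,\qquad \eta_i=i\pi/\ell,$$
whose derivatives of orders $0,\dots,m+1$ vanish at both ends. They form a space of dimension at least $\ell/\pi-2m-5$ and satisfy $\|v'\|\le\|v\|$. Extend $v$ by zero and put
$$p=\chi_J\,v(s)\phi(t),\qquad \phi(t)=(1+t)e^{-t}.$$
Since $\phi(0)=1$ and $\phi'(0)=0$, this function belongs to $\mathcal D_J$ and has trace $v$. On $(0,\infty)$ we have $\|\phi\|^2=\frac54$ and $\|\phi'\|^2=\|\phi''\|^2=\frac14$.

With $\rho=\min\{s,\ell-s\}$, (\ref{cut}) shows that $p=v\phi$ for $t\le\delta\rho/8$, and that $|\Delta p|^2\le Ce^{-t}(v^2+v'^2+v''^2)$ everywhere. Therefore
\begin{gather*}
\|\Delta p\|^2\le\tfrac54\|v''\|^2+\tfrac12\|v'\|^2+\tfrac14\|v\|^2+\mathcal R,\\
\mathcal R=C\int_0^\ell e^{-\delta\rho/8}(v^2+v'^2+v''^2)\,ds,
\end{gather*}
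where $C$ does not depend on $m$. Setting again $\psi=v''+v$, we get
\begin{equation}\label{gain}
2\|v\|^2-\|\Delta p\|^2\ge\sum_i(1-\eta_i^2)\big(\tfrac74+\tfrac54\eta_i^2\big)c_i^2-\mathcal R\ge\tfrac74\|\psi\|^2-\mathcal R .
\end{equation}

The sine sum $\psi$ has at most $\ell/\pi$ terms, all with frequency below $1$. By the Cauchy--Schwarz inequality, $\psi$ and all its derivatives are bounded pointwise by $\|\psi\|$. Taylor's formula at the nearer end gives $|\psi|\le\min\{1,\rho^m/m!\}\|\psi\|$. By (\ref{duh}), each of $|v|$, $|v'|$, $|v''|$ is at most $1+\rho$ times this bound. Thus
$$\mathcal R\le C\|\psi\|^2\int_0^\infty e^{-\delta\rho/8}(1+\rho)^2\min\{1,\rho^m/m!\}^2d\rho .$$
The integral tends to zero as $m\to\infty$, by dominated convergence. We fix $m$, independently of $\xi$, so that $\mathcal R\le\|\psi\|^2$. Then (\ref{gain}) proves (\ref{Y}).

\medskip\noindent\emph{Step 4: the singular values.}
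Put $\sigma=(2\xi^3)^{-1/2}$. Let $g\in Y_\xi\cap X_h$ have norm $1$, and let $u=Bg/\|Bg\|$. By (\ref{fe2}) and (\ref{Y}),
$$\|B_hg\|\ge(B_hg,u)\ge\sigma-Ch^2\xi^{1/2}\ge\sigma\big(1-C(\xi h)^2\big).$$
The space $Y_\xi\cap X_h$ has dimension at least $|\Gamma|\xi/\pi-C$.

The space $\{g\in X_h:B_hg\in U_\xi\}$ has codimension at most $|\Gamma|\xi/\pi+C$. Let $g$ be a unit vector in it with $B_hg\ne0$, and split $u=B_hg/\|B_hg\|$ as in (\ref{U}). Applying (\ref{fe1}) to $u_1$ and (\ref{fe2}) to $u_0$, and then maximizing over $\|u_1\|$, we find
\begin{align*}
\|B_hg\|=(B_hg,u)&\le\sigma-\tfrac14\sigma\|u_1\|^2+Ch^{3/2}\|u_1\|+Ch^2\xi^{1/2}\\
&\le\sigma\big(1+C(\xi h)^3+C(\xi h)^2\big).
\end{align*}

Define
$$a=\frac{|\Gamma|^3}{2\pi^3},$$
and let $r$ be a sufficiently large integer, independent of $h$. We use the min-max principle with $\xi=\pi(j+r)/|\Gamma|$ in the lower estimate and $\xi=\pi j/|\Gamma|$ in the upper one. For all $j\ge1$ this gives
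\begin{align}
\sigma_j&\ge\sqrt a\,(j+r)^{-3/2}\big(1-C(jh)^2\big),\label{low}\\
\sigma_{j+r}^2&\le a\,j^{-3}\big(1+C(jh)^2\big).\label{up}
\end{align}
In (\ref{up}) the higher powers of $jh$ were absorbed, since $jh\le C$ for $j\le m_B$ and the left side vanishes otherwise. Using (\ref{ends}) for $j\le r$, we conclude that
\begin{equation}\label{sv}
\big|a^{-1/2}j^{3/2}\sigma_j-1\big|\le C\big(j^{-1}+(jh)^2\big),\qquad 1\le j\le m_B .
\end{equation}

The right side is bounded, so $\sigma_j\le Cj^{-3/2}$. For a small constant $c_0$, the reverse bound $\sigma_j\ge cj^{-3/2}$ follows from (\ref{low}) if $jh\le c_0$, and from (\ref{ends}) if $c_0/h<j\le m_B$. In view of (\ref{mu}), we have proved the main result.

\begin{proposition}\label{p1}
Under the assumptions of Section 2, the matrix $\mathcal P_T^{-1}\mathcal A$ has the eigenvalue $1$ with algebraic multiplicity $2n$. Its other eigenvalues $\mu_1\ge\dots\ge\mu_{m_B}$ satisfy, for every $1\le j\le m_B$,
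$$1+\frac c{\beta j^3}\le\mu_j\le1+\frac C{\beta j^3}$$
and
$$\mu_j=1+\frac{|\Gamma|^3}{2\pi^3\beta j^3}(1+\epsilon_j),\qquad |\epsilon_j|\le C\Big(\frac1j+(jh)^2\Big).$$
The constants are independent of $j$, $h$ and $\beta$.
\end{proposition}

Thus the lower end of (\ref{old}) has the correct order, whereas $\mu_1-1$ has the exact order $\beta^{-1}$. At most $C\beta^{-1/3}$ eigenvalues exceed $2$, however fine the mesh.

The term $1/j$ cannot be replaced by $o(1/j)$. Let $\Gamma$ consist of two opposite sides of the unit square. Fourier expansion shows that $X=L_2(\Omega)$, so $\|B-B_h\|\to0$ by (\ref{fe1}). The function $B^*u$ is the solution of (\ref{state}) with $f=0$. Separation of variables gives the squared singular values of $B$ as
$$\frac1{2(l\pi)^3}\,\frac{\sinh l\pi\pm l\pi}{\cosh l\pi\mp1},\qquad l=1,2,\dots .$$
For large $j=2l-1$, it follows that $\lim_{h\to0}\epsilon_j=-3/j+O(j^{-2})$.

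\subsection{Analysis of the GMRES method}

We apply unrestarted GMRES to (\ref{sys}) in exact arithmetic, with $\mathcal P_T$ as right preconditioner. The starting vector is $(K^{-1}\mathbf f,\mathbf 0,\mathbf 0)$, which is zero when $f=0$. The initial residual is $(\mathbf 0,\mathbf 0,\mathbf r_0)$, where $\mathbf r_0=\mathbf b-MK^{-1}\mathbf f$ ranges over $\mathbb R^n$ as $y_d$ varies. By (\ref{block}), the method coincides with GMRES for $I+\beta^{-1}H$ and $\mathbf r_0$.

Let $E_k$ be the worst-case relative residual after $k$ steps in the $M^{-1}$ inner product, which corresponds to $L_2(\Omega)$. Put $\Lambda=\{0,\sigma_1^2,\dots,\sigma_{m_B}^2\}$. By (F2),
\begin{equation}\label{Ek}
E_k=\min\big\{\max\nolimits_\Lambda|P|:\ P\text{ real},\ \deg P\le k,\ P(-\beta)=1\big\}.
\end{equation}
If $\widetilde E_k$ is the same quantity for GMRES in the Euclidean inner product, equivalence of the two norms gives
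\begin{equation}\label{eucl}
\kappa^{-1/2}E_k\le\widetilde E_k\le\kappa^{1/2}E_k,\qquad \kappa=\operatorname{cond}_2(M)\le C .
\end{equation}
For $\alpha>0$ define
\begin{gather*}
\gamma=\Big(\frac2\pi\int_0^1\arccos(\tau^{3/2})\,d\tau\Big)^{-3}\approx2.757,\\
\Psi_\alpha(k,\beta)=2\int_0^k\arsinh\sqrt{\frac{\beta t^3}{\gamma\alpha}}\,dt .
\end{gather*}

\medskip\noindent\emph{Step 1: the extremal polynomial.}
Let $N\ge1$. If $\Lambda$ has at most $N$ points, then $E_N=0$. Otherwise, the alternation theorem gives a polynomial $T$ of degree $N$ with $|T|\le1$ on $\Lambda$, and points $x_0>\dots>x_N$ in $\Lambda$ with $T(x_l)=(-1)^l$. Lagrange interpolation at these points shows that $E_N=1/|T(-\beta)|$.

The polynomial $T$ takes each value in $(-1,1)$ once in every interval $(x_l,x_{l-1})$. Hence $T^{-1}([-1,1])\subset[x_N,x_0]$. In the upper half-plane set
$$\Theta=\log T+\log\big(1+\sqrt{1-T^{-2}}\big).$$
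Here $\log T$ is the sum of the principal logarithms of the positive leading coefficient and of the linear factors, and the other branches are principal. Then $\Theta$ is holomorphic, $\cosh\Theta=T$ and $\Re\Theta>0$. It extends continuously to $\mathbb R$, with $\Im\Theta(x_l)=l\pi$ and $\Im\Theta=N\pi$ on $(-\infty,x_N]$.

On real intervals where $|T|>1$, the function $\Im\Theta$ is constant. Where $|T|<1$ we have $\Re\Theta=0$, and the Cauchy--Riemann equations show that $\Im\Theta$ is nonincreasing. So $\Im\Theta(x)\le l\pi$ for $x\ge x_l$, which implies
\begin{equation}\label{phase}
\Im\Theta(x)\le\pi\,\#\{\lambda\in\Lambda:\lambda>x\},\qquad x\in\mathbb R .
\end{equation}

\medskip\noindent\emph{Step 2: the upper bound.}
We show that, for integers $k\ge1$ and $r'\ge0$,
\begin{equation}\label{imp}
\sigma_{j+r'}^2\le\alpha j^{-3}\ \ (1\le j\le k)\quad\Longrightarrow\quad E_{k+r'}\le\sech\Psi_\alpha(k,\beta).
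\end{equation}
Let $b(t)=\gamma\alpha t^{-3}$, and let $\omega_t$ be the arcsine distribution on $[0,b(t)]$. Thus $\omega_t((x,\infty))=\frac2\pi\arccos\sqrt{x/b(t)}$ for $0\le x\le b(t)$. The definition of $\gamma$ gives
\begin{equation}\label{arc}
\int_0^\infty\omega_t((x,\infty))\,dt=(\alpha/x)^{1/3},\qquad x>0 .
\end{equation}
With the principal branch, the function
$$W(z)=\int_0^k\arcosh\big(2z/b(t)-1\big)\,dt$$
is holomorphic in the upper half-plane and continuous up to $\mathbb R$. Write $b=b(k)$. Then
\begin{gather*}
\Im W=k\pi\ \text{ on }(-\infty,0),\qquad \Re W=0\ \text{ on }(0,b),\\
\Im W(x)=\pi(\alpha/x)^{1/3}\ \text{ for }x>b,\qquad \Re W(-\beta)=\Psi_\alpha(k,\beta).
\end{gather*}
We may assume $E_{k+r'}>0$. Take $N=k+r'$ in Step 1 and put
$$F(z)=\frac{\Theta(z)-W(z)-\mathrm i\pi r'}{\sqrt z\,\sqrt{z-b}} .$$

On the negative axis $F$ is real, so it extends by reflection to $\mathbb C\setminus[0,\infty)$. On $(0,b)$ the denominator is a positive multiple of $\mathrm i$ and the numerator has nonnegative real part, so $\Im F\le0$. For $x>b$ we have $x>\sigma_{k+r'}^2$, because $\gamma>1$. The hypothesis of (\ref{imp}) then shows that at most $r'+(\alpha/x)^{1/3}$ points of $\Lambda$ exceed $x$. By (\ref{phase}), $\Im F(x)\le0$ here as well.

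The function $F$ has at most inverse square root singularities at $0$ and $b$, and it is $O(|z|^{-1}\log|z|)$ at infinity. Cauchy's formula therefore gives
$$F(-\beta)=\frac1\pi\int_0^\infty\frac{\Im F(x+\mathrm i0)}{x+\beta}\,dx\le0 .$$
The denominator of $F$ is negative at $-\beta$, so $\Re\Theta(-\beta)\ge\Psi_\alpha(k,\beta)$. Since $|T(-\beta)|=\cosh\Re\Theta(-\beta)$, this proves (\ref{imp}).

By Proposition \ref{p1}, we can use (\ref{imp}) with $r'=0$ and a constant $\alpha=\alpha_0$. Integration over $[k/2,k]$ shows that
\begin{equation}\label{psi}
\Psi_{\alpha_0}(k,\beta)\ge c\min\{\beta^{1/2}k^{5/2},\,k\}.
\end{equation}

\medskip\noindent\emph{Step 3: the lower bound.}
The bounds $cj^{-3}\le\sigma_j^2\le Cj^{-3}$ do not suffice here, since they allow $\Lambda$ to have only $O(\log(1/h))$ distinct points. We use the remainder in (\ref{sv}). As $c/h\le m_B\le C/h$, it gives
$$|\sigma_j-\sqrt a\,j^{-3/2}|\le C(j^{-5/2}+h^{3/2})\qquad\text{for all }j\ge1 .$$
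Let $\Sigma=\{\zeta\in\mathbb R:\zeta^2\in\Lambda\}$. Comparing $|\zeta|$ with $\sigma_j$ for $j=\lfloor(a/\zeta^2)^{1/3}\rfloor$ when $0<\zeta^2\le a$, and with $0$ otherwise, we obtain
\begin{equation}\label{gap}
\operatorname{dist}(\zeta,\Sigma)\le C\big(|\zeta|^{5/3}+h^{3/2}\big),\qquad \zeta\in\mathbb R .
\end{equation}

Let $P\ne0$ be a real polynomial of degree at most $k$ with $|P|\le1$ on $\Lambda$. For a small constant $c_1\le1$, put
$$\zeta_0=c_1k^{-3/2},\qquad \Phi(\zeta)=P(\zeta^2)\Big(\frac{\sin(\zeta/\zeta_0)}{\zeta/\zeta_0}\Big)^{4k}.$$
This function has exponential type $\varrho=4k^{5/2}/c_1$, and $|\Phi|\le1$ on $\Sigma$. Let $A=\max_{\mathbb R}|\Phi|$ and $A_0=\max_{[0,\zeta_0^2]}|P|$. Then $A\ge A_0(\sin^21)^{2k}$. For real $|\zeta|\ge\zeta_0$, Chebyshev's growth bound $|P(\zeta^2)|\le A_0(2|\zeta|/\zeta_0)^{2k}$ gives $|\Phi(\zeta)|\le A_0(2\zeta_0/|\zeta|)^{2k}$. Since $\frac23<\sin^21$, the maximum $A$ is attained in $[-3\zeta_0,3\zeta_0]$.

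By (F3) and (\ref{gap}),
\begin{equation}\label{Phi}
|\Phi(\zeta)|\le1+C\varrho A\big(|\zeta|^{5/3}+h^{3/2}\big),\qquad\zeta\in\mathbb R .
\end{equation}
Hence $A\le1+CA\big(c_1^{2/3}+c_1^{-1}(k^5h^3)^{1/2}\big)$. We fix first $c_1$ and then $c_2$ so small that
\begin{equation}\label{A2}
A\le2\qquad\text{whenever }k^5h^3\le c_2 .
\end{equation}
In that case (F3) gives $|P(-\beta)|\le|\Phi(\mathrm i\sqrt\beta)|\le2e^{\varrho\sqrt\beta}$, which bounds $E_k$ from below by (\ref{Ek}).

Write
$$k_\varepsilon=\min\{k:E_k\le\varepsilon\},\qquad L_\varepsilon=\arcosh(1/\varepsilon).$$
Solving the last bound and (\ref{psi}) for $k$, and using (\ref{eucl}), we arrive at the following statement.

\begin{proposition}\label{p2}
Under the assumptions of Section 2, the GMRES method described above satisfies
\begin{align*}
E_k&\le\sech\Psi_{\alpha_0}(k,\beta)&&\text{for all }k\ge1,\\
E_k&\ge\tfrac12\exp(-C\beta^{1/2}k^{5/2})&&\text{for }1\le k\le ch^{-3/5}.
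\end{align*}
For $0<\varepsilon\le\frac14$,
$$c\min\big\{\beta^{-1/5}L_\varepsilon^{2/5},\,h^{-3/5}\big\}\le k_\varepsilon\le C\big(\beta^{-1/5}L_\varepsilon^{2/5}+L_\varepsilon\big).$$
The constants $\alpha_0$, $c$, $C$ are independent of $k$, $h$, $\beta$ and $\varepsilon$. The bounds on the number of steps also hold in the Euclidean inner product, for $\varepsilon\le\frac14\kappa^{-1/2}$.
\end{proposition}

Since $\Psi_{\alpha_0}(k,\beta)/k\to\infty$ as $k\to\infty$, the convergence is superlinear for each $\beta$, uniformly in $h$.

\subsection{The leading constant}

We now consider the limit
\begin{equation}\label{lim}
\beta\to0,\qquad k\big(\beta/(\gamma a)\big)^{1/5}\to\tau\in(0,\infty).
\end{equation}
By (\ref{up}), the implication (\ref{imp}) applies with $r'=r$ and $\alpha=a(1+C(kh)^2)$. If $h^5/\beta\to0$, then $\alpha\to a$. Moreover $\beta k^3\to0$, so $\Psi_\alpha(k-r,\beta)\to\frac45\tau^{5/2}$. On every polygon we thus have
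\begin{equation}\label{limsup}
\limsup E_k\le\sech\big(\tfrac45\tau^{5/2}\big).
\end{equation}

For the converse, let $\Omega=(0,1)^2$, let $\Gamma$ be one side, and assume $h^3/\beta\to0$. Then $k^5h^3\to0$. Separation of variables shows that $X=L_2(\Omega)$ and that $B$ has the singular values $\sqrt a\,\nu_j^{-3/2}$, where
$$\nu_j=j\big(\tanh j\pi-j\pi\sech^2j\pi\big)^{-1/3}.$$
The expression in parentheses lies between $1-(2+4j\pi)e^{-2j\pi}$ and $1$. From this and (\ref{fe1}),
\begin{equation}\label{sq}
|\nu_j-j|\le\tfrac14,\qquad |\sigma_j-\sqrt a\,\nu_j^{-3/2}|\le Ch^{3/2}\qquad(j\ge1).
\end{equation}
Eventually $E_k>0$, by Proposition \ref{p2}. Let $T$ be the extremal polynomial of degree $N=k$.

\medskip\noindent\emph{Step 1: interpolation.}
We prove that, for large $k$,
\begin{equation}\label{macro}
\log|T(-s)|\le\Psi_a(k+2,s)+C\log k,\qquad k^{-5}\le s\le1 .
\end{equation}
Take $\alpha=a$ in $b(t)$ and $\omega_t$. The measure $\omega=\int_1^{k+2}\omega_t\,dt$ has mass $k+1$ and support $[0,\gamma a]$. Put $m(x)=\omega((x,\infty))$.

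By (\ref{arc}), $\omega$ is dominated by the measure with tails $(a/x)^{1/3}$. Hence $\nu\mapsto m(a\nu^{-3})$ has Lipschitz constant at most $1$. Also, $\zeta\mapsto m(\zeta^2)$ has Lipschitz constant at most $Ck^{5/2}$. For $\zeta^2\ge b(k+2)/2$ this follows from the same domination, and for smaller $\zeta>0$ the derivative has modulus
$$\frac2\pi\int_1^{k+2}(b(t)-\zeta^2)^{-1/2}dt\le Ck^{5/2}.$$

For $0\le i\le k$, choose $q_i>0$ with $m(aq_i^{-3})=i+\frac12$, and put $j_i=\lceil q_i\rceil$. The two Lipschitz bounds give
$$q_0\ge\tfrac12,\qquad q_{i+1}-q_i\ge1,\qquad q_i^{-3/2}-q_{i+1}^{-3/2}\ge ck^{-5/2}.$$
By (\ref{sq}),
$$-\tfrac14\le\nu_{j_i}-q_i\le\tfrac54,\qquad
\nu_{j_{i+1}}-\nu_{j_i}\ge\tfrac12\lfloor q_{i+1}-q_i\rfloor\ge\tfrac14(q_{i+1}-q_i).$$
For $0<x<y$, the difference $x^{-3/2}-y^{-3/2}$ is comparable to $(y-x)/(x^{3/2}y)$. It follows that $\nu_{j_i}^{-3/2}-\nu_{j_{i+1}}^{-3/2}\ge ck^{-5/2}$. Since $h^{3/2}=o(k^{-5/2})$, the nodes $z_i=\sigma_{j_i}^2\in\Lambda$ satisfy
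$$z_i-z_{i+1}\ge\eta:=ck^{-5},\qquad |m(z_i)-i|\le C .$$
By monotonicity, $|\#\{i:z_i>x\}-m(x)|\le C$ for all $x$.

Fix $i$ and put $\varphi(x)=\log(s+x)-\log\max\{|x-z_i|,\eta\}$. On a fixed interval $[0,C]$ containing the nodes and the support of $\omega$, both $|\varphi|$ and the variation of $\varphi$ are at most $C\log k$. Integration by parts thus gives
$$\sum_{l\ne i}\log\frac{s+z_l}{|z_l-z_i|}\le\int\varphi\,d\omega+C\log k\le\int\log\frac{s+x}{|x-z_i|}\,d\omega(x)+C\log k .$$
The arcsine distribution has the potential
$$\int\log|x-z|\,d\omega_t(x)=\log\frac{b(t)}4+\Re\arcosh\Big(\frac{2z}{b(t)}-1\Big),$$
whose last term is nonnegative. So the last integral against $\omega$ is at most $\Psi_a(k+2,s)$. The sum over $l\ne i$ is the logarithm of the modulus of the $i$-th Lagrange basis polynomial at $-s$. Interpolating $T$ at $z_0,\dots,z_k$ proves (\ref{macro}).

\medskip\noindent\emph{Step 2: removal of the logarithm.}
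The function $\Re\Theta$ extends by symmetry to a nonnegative continuous function on $\mathbb C$, harmonic outside $[0,\infty)$ and of logarithmic growth. Hence $v(\zeta)=\Re\Theta(\zeta^2)$ is a Poisson integral in the upper half-plane:
\begin{equation}\label{poi}
v(\mathrm iy)=\frac y\pi\int_{\mathbb R}\frac{v(\zeta)}{\zeta^2+y^2}\,d\zeta,\qquad y>0 .
\end{equation}
On the real line, $v(\zeta)=\arcosh\max\{1,|T(\zeta^2)|\}$. Take $y=\sqrt\beta$, so that $E_k=\sech v(\mathrm iy)$ and $yk^{5/2}\to\sqrt{\gamma a}\,\tau^{5/2}$. Fix $\theta\in(0,1)$ and $D>1$. In the rest of this step, constants may depend on $\tau$.

We apply (\ref{Phi}) and (\ref{A2}) to $P=T$. Since $(\sin x)/x\ge e^{-x^2/4}$ for $|x|\le1$,
$$|T(\zeta^2)|\le|\Phi(\zeta)|\,e^{k\zeta^2/\zeta_0^2},\qquad |\zeta|\le\zeta_0 .$$
Thus $v(\zeta)\le\log4+k\zeta^2/\zeta_0^2$ for $|\zeta|\le\zeta_0$. For $|\zeta|\le Dy$, (\ref{Phi}) gives $|T(\zeta^2)|\le1+o(1)$, so $v\to0$ uniformly there. As $yk/\zeta_0$ is bounded, the part $|\zeta|\le\theta\zeta_0$ contributes at most $o(1)+C/D+C\theta$ to (\ref{poi}).

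Put $y_1=\theta^2\zeta_0$. For $|\zeta|>\theta\zeta_0$ we have $(\zeta^2+y^2)^{-1}\le(1+\theta^2)(\zeta^2+y_1^2)^{-1}$. We use (\ref{poi}) at $y_1$, (\ref{macro}) with $s=y_1^2$, and $\arsinh x\le x$. The remaining part then contributes at most
$$(1+\theta^2)\frac y{y_1}v(\mathrm iy_1)\le(1+\theta^2)\Big(\frac{4y(k+2)^{5/2}}{5\sqrt{\gamma a}}+C\frac y{y_1}\log k\Big).$$
For fixed $\theta$ we have $y/y_1=O(1/k)$. Passing to the limit (\ref{lim}), and then letting $D\to\infty$ and $\theta\to0$, we obtain $\limsup v(\mathrm iy)\le\frac45\tau^{5/2}$. This is the converse of (\ref{limsup}). As $E_k$ is nonincreasing in $k$, both limits translate into iteration numbers, and the outcome is as follows.

\begin{proposition}\label{p3}
Let the assumptions of Section 2 hold, and let GMRES be applied as in Section 3.3 in the $M^{-1}$ inner product. Fix $\varepsilon\in(0,1)$ and put $c_*=(25\gamma/(32\pi^3))^{1/5}\approx0.587$.

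(i) If $\beta\to0$ and $h^5/\beta\to0$, then
\begin{equation}\label{count}
k_\varepsilon\le(c_*+o(1))\,|\Gamma|^{3/5}\beta^{-1/5}L_\varepsilon^{2/5}.
\end{equation}

(ii) If $\Omega$ is the unit square, $\Gamma$ is one side, $\beta\to0$ and $h^3/\beta\to0$, then equality holds in (\ref{count}). Moreover, $E_k\to\sech(\frac45\tau^{5/2})$ in the limit (\ref{lim}).
\end{proposition}

In particular, $c_*$ is the smallest constant for which (\ref{count}) holds on all polygons.

\section{Numerical results}

No new experiments were run. Table 1 evaluates the leading term of (\ref{count}) for $\varepsilon=10^{-6}$ and the three control boundaries of \cite{W}. It also lists the GMRES iteration numbers reported there on the finest meshes.

\begin{table}[ht]
\centering
\small
\caption{Leading term of (\ref{count}) and iteration numbers from \cite[Tables 1--6]{W}}
\begin{tabular}{c|ccc|ccc|ccc}
\hline
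&\multicolumn{3}{c|}{Leading term}&\multicolumn{3}{c|}{Test problem 1}&\multicolumn{3}{c}{Test problem 2}\\
$|\Gamma|$ / $\beta$&$10^{-2}$&$10^{-4}$&$10^{-6}$&$10^{-2}$&$10^{-4}$&$10^{-6}$&$10^{-2}$&$10^{-4}$&$10^{-6}$\\
\hline
1&4.3&10.8&27.1&3&4&6&4&6&8\\
2&6.5&16.4&41.1&4&5&7&5&8&16\\
3&8.3&20.9&52.4&4&8&14&6&14&36\\
\hline
\end{tabular}
\end{table}

The comparison is only indicative, since (\ref{count}) is an asymptotic worst-case bound, while the experiments use two particular targets and a Euclidean stopping test. All listed iteration numbers lie below the leading term. When $\beta$ is divided by $100$, that term grows by the factor $100^{1/5}\approx2.51$. In the hardest example, Test problem 2 with $|\Gamma|=3$, the observed factors are $2.33$ and $2.57$.

\section{Conclusion}

The eigenvalue interval of \cite{W} has been replaced by two-sided bounds and an asymptotic formula for each eigenvalue, uniform in the mesh size and the regularization parameter. They show that GMRES with this preconditioner converges at a mesh-independent rate, and that its worst-case iteration number on fine meshes grows exactly like $\beta^{-1/5}$. The results concern plane polygons, quasi-uniform meshes and exact block solves. Equality in the explicit iteration formula has been proved for the square controlled on one side. For other polygons the formula is established as an upper bound.

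\end{document}
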